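\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\Dia}{\Diamond}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TAB}[1]{\mathbf{TAB}_{\mathbf{#1}}}
\newcommand{\Drest}{(\mathcal{D})}
\newcommand{\rEq}{[\mathit{Eq}]}
\newcommand{\rId}{[\mathit{Id}]}
\newcommand{\rTrs}{[\mathit{Trs}]}
\newcommand{\rIrr}{[\mathit{Irr}]}
\newcommand{\rSer}{[\mathit{Ser}]}
\newcommand{\rRef}{[\mathit{Ref}]}
\newcommand{\rAs}{[\textit{A-sym}]}
\newcommand{\rTot}{[\mathit{Tot}]}
\newcommand{\rTri}{[\mathit{Tri}]}
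\newcommand{\sees}{\rightsquigarrow}

\title{Hybrid Tableaus for Ordered Models:\\ Completeness by Counting Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nishimura gave tableau calculi for hybrid logic with satisfaction operators over five classes of models: strict partial orders, unbounded strict partial orders, partial orders, strict total orders, and total orders. We give a short, self-contained proof that all five are sound, complete, and terminating. For unbounded orders, termination needs a correction to the seriality rule, which we put under the loop-check. The original completeness proof extracts a finite model from a branch, bulldozes its clusters, and shows that truth survives. We define the ordered model directly. We list sets of formulas from the branch, some of them repeatedly, sort the list by the number of boxed formulas, and intersect the resulting linear order with a standard syntactic accessibility relation. One construction and one induction on formulas serve all five calculi.
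\end{abstract}

{\small
\begin{description}
\item[Keywords:] Hybrid logic, tableau calculus, completeness, termination, loop-check, partial order, total order.
\end{description}
}

\section{Introduction}

\subsection{Background and Results}

How can a finite tableau describe a flow of time that never ends? The formula $\Dia p \land \Box\Dia p$ is satisfiable in a strict partial order, but only in an infinite one. A completeness proof for a terminating calculus must therefore use some parts of a branch infinitely often. In hybrid logic this takes care, because a \emph{nominal} is true at exactly one world, and that world cannot be duplicated.

Nishimura \cite{nishimura} introduced the calculi $\TAB{I4}$, $\TAB{I4D}$, $\TAB{PO}$, $\TAB{STO}$, and $\TAB{TO}$ for strict partial orders, unbounded strict partial orders, partial orders, strict total orders, and total orders. The main result there is that each calculus terminates and is complete for its class. The completeness proof selects representative nominals, called identity urfathers, and builds a finite model on them by taking a transitive closure. It follows paths through the clusters of this model to show that they avoid the nominals of the input, and then \emph{bulldozes} the clusters into infinite chains. Three inductions on formulas are needed: for the finite model, for the agreement between copies of a world, and for the passage to the bulldozed model. A second version of the construction handles reflexive orders.

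We prove the same result with no representatives, transitive closures, clusters, or intermediate model. Our accessibility relation is an intersection of two relations. The first is transitive and respects the boxed formulas. The second is a linear order, obtained by counting boxed formulas. Transitivity, irreflexivity or anti-symmetry, and the truth of the boxes are then immediate. What remains is to see that the diamonds keep their witnesses, and this rests on one observation (Lemma~\ref{lem:key}):
\begin{quote}
\emph{A step to a different world that cannot be duplicated increases the number of boxed formulas.}
\end{quote}
The proof includes the case of strict total orders, which is only indicated in \cite{nishimura}.

One correction is necessary. As printed in \cite{nishimura}, the seriality rule of $\TAB{I4D}$ escapes the loop-check and produces infinite branches. We treat it like the diamond rule and prove termination for the corrected calculus. Soundness and completeness hold for both versions (Remark~\ref{rem:ser}). The other four calculi are unchanged.

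\subsection{Related Works}

Blackburn \cite{blackburn1993} proved completeness of axiom systems, and decidability, for nominal tense logics of orders. He adapted Segerberg's bulldozing \cite{segerberg} by observing that the worlds to be duplicated carry no nominals. Bolander and Blackburn \cite{bolander2007,bolander2009} developed the terminating tableaus and the loop-check used below, and raised the problem of combining transitivity with conditions such as irreflexivity. Nishimura and Takagi \cite{takagi} combined that loop-check with bulldozing for undirected graphs, and \cite{nishimura}, the closest work to ours, did so for orders.

We borrow several ideas. The termination proof is the pigeonhole argument of \cite{bolander2007,nishimura}, written as a direct count. Our first relation is the familiar one from transitive filtration \cite[\S 2.3]{brv}. Models made of sets of formulas, with a syntactically defined relation, are standard; see \cite{kaminski} for hybrid logic. The growth of the set of boxes along a transitive relation is used, for instance, in Ladner's algorithm for $\mathbf{S4}$ \cite{ladner}. Repeating unnamed worlds is the idea behind bulldozing, and Lemma~\ref{lem:key} takes the place of \cite[Lemma~3.23]{nishimura}. Two small steps in Lemma~\ref{lem:types} correspond to \cite[Lemmas~6 and~8]{takagi}. Our contribution is the definition of the model by sorting and intersecting, and the uniform proof it allows. No result from these works is assumed below.

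\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the semantics and the basic rules. Section~\ref{sec:calculi} defines the five calculi and proves termination and soundness. Section~\ref{sec:po} constructs the model and obtains completeness for the three classes of partial orders. Section~\ref{sec:to} shows that the same model works for the two classes of total orders. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Kripke Semantics for Hybrid Logic}

Let $\Prop$ and $\Nom$ be disjoint countably infinite sets of propositional variables and nominals. Formulas are in negation normal form:
\[
\varphi ::= p \mid \neg p \mid i \mid \neg i \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \Dia\varphi \mid \Box\varphi \mid @_i\varphi
\qquad (p\in\Prop,\ i\in\Nom).
\]
For compound $\varphi$, we write $\neg\varphi$ for the negation normal form of its negation. An atom $x$ counts as a subformula of $\neg x$.

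\begin{definition}
A \emph{model} $\M=(W,R,V)$ consists of a non-empty set $W$, a relation $R\subseteq W\times W$, and a map $V\colon\Prop\cup\Nom\to\mathcal P(W)$ that sends each nominal $i$ to a singleton $\{i^V\}$. An atom $x$ is true at the worlds in $V(x)$, the Boolean connectives are classical, and
\begin{align*}
\M,w\models\Dia\varphi &\iff \M,v\models\varphi \text{ for some $v$ with } wRv,\\
\M,w\models\Box\varphi &\iff \M,v\models\varphi \text{ for every $v$ with } wRv,\\
\M,w\models @_i\varphi &\iff \M,i^V\models\varphi.
\end{align*}
A formula is \emph{valid} in a class of models if it is true at every world of each of them.
\end{definition}

A relation is \emph{serial} if every element has a successor, and \emph{trichotomous} if any two distinct elements are related in at least one direction. A model is \emph{SPO} if $R$ is transitive and irreflexive. An SPO model is \emph{USPO} if $R$ is serial, and \emph{STO} if $R$ is trichotomous. A model is \emph{PO} if $R$ is transitive, reflexive, and anti-symmetric. A PO model is \emph{TO} if $R$ is trichotomous.

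\subsection{Basic Tableau Calculus}

A \emph{tableau} is a tree of formulas, grown by rules from a \emph{root formula} $@_{i_0}\varphi_0$ in which $i_0$ does not occur in $\varphi_0$. Figure~\ref{fig:basic} shows the rules common to all our calculi. A vertical bar separates alternatives, each of which gets its own branch.

\begin{figure}[ht]
\begin{gather*}
\frac{}{@_i i}\,\rEq \qquad
\frac{@_i(\varphi\land\psi)}{@_i\varphi,\ @_i\psi}\,[\land] \qquad
\frac{@_i(\varphi\lor\psi)}{@_i\varphi \mid @_i\psi}\,[\lor] \qquad
\frac{@_i@_j\varphi}{@_j\varphi}\,[@] \\[2ex]
\frac{@_i\Dia\varphi}{@_i\Dia j^*,\ @_j\varphi}\,[\Dia] \qquad
\frac{@_i\Box\varphi \quad @_i\Dia j}{@_j\varphi}\,[\Box] \qquad
\frac{@_i\varphi \quad @_i j}{@_j\varphi}\,\rId
\end{gather*}
\caption{The basic rules. In $\rEq$, $i$ occurs on the branch. In $[\Dia]$, $j$ is new, and the rule is used at most once for each premise.}
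\label{fig:basic}
\end{figure}

A starred formula $@_i\Dia j^*$ is an \emph{accessibility formula}, and we distinguish it from the same formula without a star. It may serve as the premise $@_i\Dia j$ of $[\Box]$ or of the rule $\rTrs$ below, but never as a premise of $[\Dia]$ or $\rId$. As usual, a rule is applied only if each of its alternatives adds something new to the branch.

\begin{definition}
A branch is \emph{closed} if it contains both $@_i\varphi$ and $@_i\neg\varphi$ for some $i$ and $\varphi$, and \emph{open} otherwise. Closed branches are not extended. An open branch is \emph{saturated} if no rule can be applied to it. A formula $\varphi$ is \emph{provable} if some tableau with root $@_{i_0}\neg\varphi$ has only closed branches.
\end{definition}

\section{Tableau Calculi for Ordered Models}
\label{sec:calculi}

\subsection{Definition}

Each calculus consists of the basic rules, the further rules listed below (see Figure~\ref{fig:order}), and the loop-check $\Drest$ of Definition~\ref{def:loop}.
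\begin{center}
\begin{tabular}{lll}
calculus & further rules & models\\
\hline
$\TAB{I4}$ & $\rTrs$, $\rIrr$ & SPO\\
$\TAB{I4D}$ & $\rTrs$, $\rIrr$, $\rSer$ & USPO\\
$\TAB{STO}$ & $\rTrs$, $\rIrr$, $\rTri$ & STO\\
$\TAB{PO}$ & $\rTrs$, $\rRef$, $\rAs$ & PO\\
$\TAB{TO}$ & $\rTrs$, $\rRef$, $\rAs$, $\rTot$ & TO
\end{tabular}
\end{center}

\begin{figure}[ht]
\begin{gather*}
\frac{@_i\Box\varphi \quad @_i\Dia j}{@_j\Box\varphi}\,\rTrs \qquad
\frac{}{@_i\Box\neg i}\,\rIrr \qquad
\frac{}{@_i\Box(i\lor\Box\neg i)}\,\rAs \\[2ex]
\frac{}{@_i\Dia j^*}\,\rSer \qquad
\frac{}{@_i\Dia i^*}\,\rRef \\[2ex]
\frac{}{@_i\Dia j^* \mid @_j\Dia i^*}\,\rTot \qquad
\frac{}{@_i\Dia j^* \mid @_i j \mid @_j\Dia i^*}\,\rTri
\end{gather*}
\caption{The rules for orders. In $\rSer$, $j$ is new, and the rule is used at most once for each $i$. All other nominals shown already occur on the branch.}
\label{fig:order}
\end{figure}

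We call the first three calculi \emph{strict} and the last two \emph{reflexive}, and put
\[
\alpha_i=
\begin{cases}
\Box\neg i & \text{in a strict calculus,}\\
\Box(i\lor\Box\neg i) & \text{in a reflexive calculus.}
\end{cases}
\]
Thus every calculus can add $@_i\alpha_i$. Let $N$ be the set of nominals in the root formula, including $i_0$. Let $Q$ be the set of subformulas of $\varphi_0$ and of the formulas $\alpha_a$ with $a\in N$. This set is finite, and the nominals in it are exactly those of $N$.

\begin{definition}
\label{def:loop}
For a nominal $i$ on a branch $\Theta$, let
\[
T(i)=\{\psi\in Q \mid @_i\psi \text{ occurs on $\Theta$ without a star}\}.
\]
If $[\Dia]$ or $\rSer$ is applied at $i$ and introduces $j$, then $j$ is a \emph{child} of $i$. This makes the nominals on $\Theta$ into a forest whose roots are the members of $N$. We count $i$ among its own ancestors, and call $i$ a \emph{quasi-urfather} if $T$ takes pairwise distinct values on the ancestors of $i$. The loop-check is the following restriction.
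\begin{description}
\item[$\Drest$] A nominal may be given a child only while it is a quasi-urfather on the current branch.
\end{description}
\end{definition}

Leaving accessibility formulas out of $T(i)$ agrees with \cite[\S 6]{nishimura}. Remark~\ref{rem:star} shows that they may also be counted.

\begin{remark}
\label{rem:ser}
In \cite{nishimura}, the rule $\rSer$ is not subject to $\Drest$, its new nominal is not a child, and its conclusion has no star. The root $@_{i_0}p$ then has the infinite branch $@_{i_0}\Dia j_1,\ @_{j_1}\Dia j_2,\ \dots$, so termination fails. Each of our three changes only forbids rule applications. A proof in our $\TAB{I4D}$ is therefore a proof in the printed calculus, and our completeness theorem implies completeness of the latter. The soundness proof below applies to both.
\end{remark}

\subsection{Termination Property}

\begin{theorem}
\label{thm:term}
In each of the five calculi, with $\rSer$ as defined above, every tableau is finite.
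\end{theorem}
\begin{proof}
By inspection of the rules, every unstarred formula on a branch has the form $@_i\psi$, where $\psi$ is a subformula of $\varphi_0$ or of $\alpha_j$ for some $j$ on the branch. No $\alpha_j$ contains $\Dia$, so each premise $@_i\Dia\psi$ of $[\Dia]$ has $\Dia\psi\in Q$. Hence a nominal has at most $|Q|+1$ children. When a nominal receives a child, $T$ assigns distinct subsets of $Q$ to its ancestors, so it has at most $2^{|Q|}$ ancestors.

The forest of nominals thus has $|N|$ roots, bounded branching, and bounded height. So the number of nominals on a branch is bounded in terms of the root formula. By the first sentence, so is the number of distinct formulas, since the starred ones are determined by pairs of nominals. Each step adds a new formula and creates at most three branches, so the tableau is finite.
\end{proof}

\subsection{Soundness}

\begin{theorem}
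\label{thm:sound}
In each of the five calculi, every provable formula is valid in the corresponding class.
\end{theorem}
\begin{proof}
Call a branch satisfiable if some model in the class makes all its formulas true. A rule applied to a satisfiable branch yields at least one satisfiable branch. For $[\Dia]$ and $\rSer$, let the new nominal name a suitable successor. For the other rules keep the model: the basic rules follow from the truth definition, and each rule for orders follows from the property after which it is named. If $\varphi$ fails at a world of a model in the class, let $i_0$ name that world. Then $@_{i_0}\neg\varphi$ is satisfiable, so every tableau with this root has an open branch.
\end{proof}

\section{Completeness for Partial Orders}
\label{sec:po}

Fix any of the five calculi and an open saturated branch $\Theta$ with root $@_{i_0}\varphi_0$. The values of $T$ and the quasi-urfathers now refer to the whole of $\Theta$.

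\subsection{Types}

\begin{definition}
A \emph{type} is a set $T(i)$ where $i$ is a quasi-urfather. For $s,t\subseteq Q$, let $B(s)$ be the set of formulas in $s$ of the form $\Box\psi$, and put
\[
s\sees t \iff \psi\in t \text{ and } \Box\psi\in t \text{ for every } \Box\psi\in s.
\]
\end{definition}

There are finitely many types. Whether $s\sees t$ holds depends on $s$ only through $B(s)$, and $s\sees t$ implies $B(s)\subseteq B(t)$. In particular, $\sees$ is transitive. The next lemma collects everything we need from the rules.

\begin{lemma}
\label{lem:types}
Let $s$ be a type.
\begin{enumerate}[(a)]
\item The set $s$ contains no atom together with its negation. It contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions. If $@_a\psi\in s$, then $\psi\in T(a)$.
\item For $a\in N$, the set $T(a)$ is the unique type containing $a$, and $\alpha_a\in T(a)$.
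\item If $\Dia\psi\in s$, then $s\sees t$ for some type $t$ containing $\psi$.
\item On the set of types, $\sees$ is serial if the calculus has $\rSer$, reflexive if it has $\rRef$, and trichotomous if it has $\rTot$ or $\rTri$.
\end{enumerate}
\end{lemma}
\begin{proof}
Saturation gives two implications:
\begin{align}
@_i j\in\Theta &\implies T(i)=T(j), \label{eq:id}\\
@_i\Dia j\in\Theta \text{ (starred or not)} &\implies T(i)\sees T(j). \label{eq:edge}
\end{align}
For \eqref{eq:id}, the rule $\rId$ turns $@_i i$ and $@_i j$ into $@_j i$, and then copies formulas in both directions. For \eqref{eq:edge}, use $[\Box]$ and $\rTrs$.

(a) This follows from openness and the rules $[\land]$, $[\lor]$, and $[@]$.

(b) The nominal $a$ is its own only ancestor, so $T(a)$ is a type. It contains $a$ by $\rEq$, and $\alpha_a$ by $\rIrr$ or $\rAs$. Uniqueness follows from \eqref{eq:id}.

(c) Let $s=T(i)$ with $i$ a quasi-urfather. By saturation, $i$ has a child $j$ with $\psi\in T(j)$, and $s\sees T(j)$ by \eqref{eq:edge}. If $T(j)=T(k)$ for an ancestor $k$ of $i$, then $T(j)$ is a type because $k$ is a quasi-urfather. Otherwise $j$ is itself a quasi-urfather, and again $T(j)$ is a type.

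(d) For $\rSer$, argue as in (c) with the child that $\rSer$ provides. For the other three rules, apply \eqref{eq:id} and \eqref{eq:edge} to their conclusions.
\end{proof}

\begin{definition}
A type $t$ is \emph{repeatable} if $t\sees t$ and no nominal is an element of $t$.
\end{definition}

\begin{lemma}
\label{lem:key}
If $s$ and $t$ are types with $s\sees t$, then at least one of the following holds:
\begin{enumerate}[(i)]
\item $|B(s)|<|B(t)|$;
\item $t$ is repeatable;
\item the calculus is reflexive and $s=t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (i) and (ii) fail. Then $B(s)=B(t)$, so $t\sees t$, and therefore $t$ contains a nominal $a$. By Lemma~\ref{lem:types}(b), $\alpha_a\in B(t)=B(s)$. However, $\Box\neg a\notin s$, since otherwise $t$ would contain $\neg a$ as well as $a$. So the calculus is reflexive and $\Box(a\lor\Box\neg a)\in s$. Now $s\sees s$ gives $a\lor\Box\neg a\in s$. Hence $a\in s$, and $s=T(a)=t$.
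\end{proof}

\subsection{The Model}

\begin{definition}
\label{def:model}
Form a list $t_0,t_1,\dots$ as follows. First write each non-repeatable type once. Then, if there are repeatable types, cycle through them forever. Let $W\subseteq\mathbb N$ be the set of positions in the list, and sort it by the number of boxes:
\[
m\sqsubset n \iff (|B(t_m)|,\,m) \text{ lexicographically precedes } (|B(t_n)|,\,n).
\]
This is a strict total order on $W$, and we write $\sqsubseteq$ for its reflexive closure. The model $\M^\Theta=(W,R,V)$ has
\[
mRn \iff
\begin{cases}
t_m\sees t_n \text{ and } m\sqsubset n & \text{in a strict calculus,}\\
t_m\sees t_n \text{ and } m\sqsubseteq n & \text{in a reflexive calculus,}
\end{cases}
\]
and $V(x)=\{n\in W\mid x\in t_n\}$ for $x\in\Prop\cup N$. All other nominals name $0$.
\end{definition}

For $a\in N$, the only type containing $a$ is $T(a)$, and it is listed exactly once. So $V(a)$ is a singleton and $t_{a^V}=T(a)$. In particular $W$ is non-empty, and $\M^\Theta$ is a model.

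\begin{example}
In $\TAB{I4}$, a saturated branch for $\varphi_0=\Dia p\land\Box\Dia p$ has two types:
\[
s=\{\varphi_0,\ \Dia p,\ \Box\Dia p,\ i_0,\ \Box\neg i_0\},\qquad
t=\{p,\ \Dia p,\ \Box\Dia p,\ \neg i_0,\ \Box\neg i_0\}.
\]
Each has two boxes, and $s\sees t\sees t$. The list is $s,t,t,\dots$, and $\M^\Theta$ is $(\mathbb N,<)$ with $p$ true at the positive integers.
\end{example}

\begin{lemma}
\label{lem:lift}
If $t$ is a type and $t_m\sees t$, then $mRn$ for some $n$ with $t_n=t$.
\end{lemma}
\begin{proof}
We have $|B(t_m)|\le|B(t)|$. Apply Lemma~\ref{lem:key}. In case (i), take any position $n$ of $t$. In case (ii), take a position $n>m$ of $t$. In case (iii), take $n=m$.
\end{proof}

\begin{lemma}
\label{lem:truth}
If $\varphi\in t_m$, then $\M^\Theta,m\models\varphi$. In particular, $\M^\Theta,i_0^V\models\varphi_0$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. Literals, conjunctions, and disjunctions are covered by the definition of $V$ and Lemma~\ref{lem:types}(a). In the remaining cases, we apply the induction hypothesis to $\psi$ at the worlds found below.
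\begin{description}
\item[{$[\varphi=@_a\psi]$}] By Lemma~\ref{lem:types}(a), $\psi\in T(a)=t_{a^V}$.
\item[{$[\varphi=\Box\psi]$}] Whenever $mRn$, we have $t_m\sees t_n$ and hence $\psi\in t_n$.
\item[{$[\varphi=\Dia\psi]$}] Lemmas~\ref{lem:types}(c) and~\ref{lem:lift} give $n$ with $mRn$ and $\psi\in t_n$.\qedhere
\end{description}
\end{proof}

\begin{theorem}
\label{thm:po}
The calculi $\TAB{I4}$, $\TAB{I4D}$, and $\TAB{PO}$ are complete for the SPO, USPO, and PO models, respectively.
\end{theorem}
\begin{proof}
Let $\varphi$ be unprovable. Start from $@_{i_0}\neg\varphi$ and apply rules as long as possible. By Theorem~\ref{thm:term} this stops, leaving an open saturated branch $\Theta$. By Lemma~\ref{lem:truth}, $\varphi$ fails in $\M^\Theta$.

The relation $R$ is an intersection of two transitive relations, so it is transitive. In a strict calculus it is contained in $\sqsubset$, so it is irreflexive. In a reflexive calculus it is contained in $\sqsubseteq$, so it is anti-symmetric, and it is reflexive by Lemma~\ref{lem:types}(d). In $\TAB{I4D}$ it is serial by Lemmas~\ref{lem:types}(d) and~\ref{lem:lift}.
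\end{proof}

\section{For Total Orders}
\label{sec:to}

The same model serves for total orders, because there the intersection removes nothing from the linear order.

\begin{lemma}
\label{lem:linear}
In $\TAB{STO}$ and $\TAB{TO}$, if $m\sqsubset n$, then $t_m\sees t_n$.
\end{lemma}
\begin{proof}
If $t_m=t_n$, this type is listed twice, so it is repeatable and the claim holds. Let $t_m\neq t_n$. By Lemma~\ref{lem:types}(d), we need only consider the case $t_n\sees t_m$. Then $B(t_n)\subseteq B(t_m)$, so $m\sqsubset n$ forces $B(t_m)=B(t_n)$ and $m<n$. By Lemma~\ref{lem:key}, $t_m$ is repeatable. So is $t_n$, which comes later in the list. Finally, $t_n\sees t_n$ and $B(t_m)=B(t_n)$ give $t_m\sees t_n$.
\end{proof}

\begin{theorem}
\label{thm:to}
The calculi $\TAB{STO}$ and $\TAB{TO}$ are complete for the STO and TO models, respectively.
\end{theorem}
\begin{proof}
As in Theorem~\ref{thm:po}, an unprovable formula fails in some $\M^\Theta$. By Lemma~\ref{lem:linear}, $R$ equals $\sqsubset$ in $\TAB{STO}$. In $\TAB{TO}$, where $\sees$ is reflexive, it equals $\sqsubseteq$.
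\end{proof}

\begin{remark}
\label{rem:star}
The wording of \cite[Definition~3.4]{nishimura} also allows a starred formula $@_i\Dia a^*$ with $\Dia a\in Q$ to count towards $T(i)$. All four theorems hold under this reading too. Termination and soundness are unaffected, and so is \eqref{eq:edge}. For completeness, form the types from the sets
\[
T'(i)=T(i)\cup\{\Dia a\in Q\mid a\in N,\ T(i)\sees T(a)\}.
\]
By \eqref{eq:edge}, $T'(i)$ is determined by the members of $T(i)$ that are not of the form $\Dia a$, and these come from unstarred formulas. So \eqref{eq:id} and \eqref{eq:edge} hold for $T'$, and $T(j)=T(k)$ implies $T'(j)=T'(k)$. In Lemma~\ref{lem:types}(c), a formula $\Dia a\in T'(i)$ has the witness $T'(a)$. The rest of the argument is the same with $T'$ in place of $T$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Theorems~\ref{thm:term}, \ref{thm:sound}, \ref{thm:po}, and~\ref{thm:to} show that the five calculi, with the corrected seriality rule, are terminating, sound, and complete. Each is therefore a decision procedure for its class, whatever the order in which rules are applied. The countermodel also has a simple shape. The order $\sqsubset$ consists of at most $|Q|+1$ blocks, each finite or ordered like $\mathbb N$. For total orders, the countermodel is thus an ordinal below $\omega^2$.

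The argument depends on all boxes looking in one direction. With a past operator, the number of past boxes decreases along the order, and a repeatable type may be needed both before and after a given world. It would be interesting to know whether a similar sorting gives an equally short proof for nominal tense logic.

\end{document}
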